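# On the Convergence of Diagonal State Space Models: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Diagonal state space models such as DSS and S4D are initialized by deleting a rank-one term from the HiPPO matrix of S4. Gu, Gupta, Goel and Ré justified this with a theorem: the deletion does not change the basis kernels in the limit of infinite state size. Their argument is formal and relies on the Legendre theory of HiPPO. A later rigorous version by Yu et al. uses the Woodbury identity and Cramer's rule, and assumes a smooth input. We give a complete proof in about a page, using only forward substitution and Plancherel's theorem. It shows that each basis kernel converges weakly in $L^2$, and that each state coordinate converges uniformly in time for every square-integrable input. At state size $N$, the whole state has $L^2$ error at most $2\|u'\|_{L^2}/N$. We also show that weak convergence is the correct reading of the theorem, since pointwise convergence of the kernels fails at almost every time.

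## 1 Introduction

State space models (SSMs) process a sequence by passing it through a linear differential equation. The S4 model [2] obtains its long memory from a particular state matrix, the HiPPO matrix [1], which is a normal matrix plus a rank-one correction. Gupta [5] found that the correction can be discarded at little cost in accuracy. What remains is unitarily diagonalizable and much easier to compute with.

The main theorem of the S4D paper [3, Theorem 3] explains this observation. After the input vector is halved, the basis kernels of the normal system tend to those of S4 as the state size $N$ grows. Ordinary perturbation bounds do not give this, because the discarded term has norm $N^2/2$. The argument in [3] passes to $N=\infty$ formally and names no mode of convergence. The only rigorous treatment we know, by Yu et al. [10], derives and then estimates a closed form for the difference of the transfer functions.

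In this work we bound the error in one coordinate by the size of the *entire state of the normal system*. That size is known exactly, because the normal system evolves by a damped rotation.

- We state the theorem precisely and reduce it to two inequalities (Section 3). The whole proof is Appendix A.1. It uses no orthogonal polynomials, determinants or asymptotic expansions, and no earlier result about HiPPO.
- We deduce convergence of the discretized kernels and recover the rate of [10]. We also show that the kernels converge neither pointwise nor in norm (Section 4). These supplements are not needed for the theorem.

## 2 Background

**The two systems.** With indices $0\le n,k<N$, the HiPPO-LegS matrices and the normal part are

$$
B_n=\sqrt{2n+1},\qquad
A_{nk}=-\begin{cases}B_nB_k&n>k\\ n+1&n=k\\ 0&n<k,\end{cases}
\qquad \tilde A=A+\tfrac12BB^\top. \tag{1}
$$

In the notation of [3], $\tilde A=A^{(N)}$ and $\frac12BB^\top=PP^\top$. The bases to be compared are

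$$
K(t)=e^{tA}B,\qquad \tilde K(t)=e^{t\tilde A}B/2\qquad (t\ge0),
$$

extended by zero to $t<0$. An input $u$ produces the states $x=K*u$ and $\tilde x=\tilde K*u$. Since $A$ is lower triangular, $K_n$ and $x_n$ are the same for all $N>n$.

We write $\|\cdot\|$ for the Euclidean norm. From (1), $\|B\|=N$ and $\tilde A+\frac12I$ is skew-symmetric, the latter being the observation behind S4 [2]. Therefore

$$
\|\tilde K(t)\|=\tfrac N2e^{-t/2}. \tag{2}
$$

**Transfer functions.** Both kernels decay exponentially. For $\Re s\ge0$ their Laplace transforms are

$$
G(s)=(sI-A)^{-1}B,\qquad \tilde G(s)=(sI-\tilde A)^{-1}B/2 .
$$

With $\hat u(\omega)=\int u(t)e^{-i\omega t}dt$, the two states have Fourier transforms $G(i\omega)\hat u(\omega)$ and $\tilde G(i\omega)\hat u(\omega)$.

**S4D: the Legendre argument.** Gu et al. [3] start from the formula for $K_n$ in terms of Legendre polynomials [4]. They expand the history of the input in this basis, evaluate the series at its endpoint to obtain $u(t)=B^\top x(t)$, and substitute into the differential equation. At finite $N$ the substitution leaves a residual $u-B^\top x$, multiplied by a vector of norm $N/2$. Its effect on the solution is not estimated. Smith et al. [8] extend the statement to vector inputs by linearity.

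**Yu et al.: the frequency-domain argument.** The closest earlier work is [10], and the idea of comparing transfer functions is theirs. Their Lemma 1 computes $G_n-\tilde G_n$ through the Woodbury identity and Cramer's rule. Their Theorem 1 deduces $L^2$ convergence of $\tilde x_n$ at rate $1/N$ when $\hat u(\omega)=O(|\omega|^{-q})$ for some $q>1/2$. Their Theorem 2 shows that the transfer functions do not converge uniformly: the denominator in their formula nearly vanishes at certain frequencies, which produces spikes. They also report divergence for an impulse input.

## 3 Convergence of the Diagonal Basis

### 3.1 The Theorem

**Theorem 1.** *Fix $n\ge0$ and let $N\to\infty$.*

1. *(Kernels.) $\tilde K_n\to K_n$ weakly in $L^2(0,\infty)$. That is, $\int\tilde K_n\varphi\to\int K_n\varphi$ for every $\varphi\in L^2(0,\infty)$.*
2. *(Dynamics.) For every $u\in L^2(\mathbb R)$, $\tilde x_n\to x_n$ both uniformly on $\mathbb R$ and in $L^2(\mathbb R)$.*
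3. *(Whole state.) If also $u'\in L^2(\mathbb R)$, then for every $N$,*
$$\|\tilde x-x\|_{L^2(\mathbb R;\mathbb C^N)}\le \frac2N\|u'\|_{L^2}.$$

Part 1 is Theorem 3 of [3] with the mode of convergence made explicit. Proposition 5 shows that the pointwise and norm readings of that theorem are false.

Part 2 is the equivalence of dynamics argued for in [3]. By causality, it also gives uniform convergence on bounded time intervals for every locally square-integrable input started at time $0$.

Part 3 gives $C(\tilde x-x)\to0$ in $L^2$ for any readouts with $\|C\|=o(N)$. The unit-variance initialization of S4D has $\|C\|$ of order $\sqrt N$.

### 3.2 Two Inequalities

**Lemma 2.** *For all $0\le n<N$ and all real $\omega$, at $s=i\omega$,*

$$
\|G-\tilde G\|\le\frac{2|\omega|}{N},
\qquad\qquad
|G_n-\tilde G_n|\le\frac{B_n}{N}\,\|\tilde G\|. \tag{3}
$$

The first inequality makes the error vanish on every bounded range of frequencies. In the second, the factor $1/N$ cancels the factor $N$ in (2), so the total energy of the error is bounded independently of $N$. Theorem 1 follows directly from these two facts.

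**Comparison to earlier proofs.** The second inequality is the source of the simplification. The small denominator responsible for the spikes appears on both sides of it, so the spikes never have to be located or measured.

| Proof | Tools | Inputs | Conclusion |
|---|---|---|---|
| Gu et al. [3] | Legendre formula, series evaluated at an endpoint | unspecified | formal limit |
| Yu et al. [10] | Woodbury, Cramer, estimates of the closed form | $\hat u=O(\lvert\omega\rvert^{-q})$, $q>\frac12$ | each coordinate in $L^2$, with a rate |
| This paper | forward substitution, Plancherel | all of $L^2$ | Theorem 1 |

Some intermediate identities are known. Equation (4) and the first identity in (6) below together amount to [10, Lemma 1]. The functions in (4) form a classical Takenaka–Malmquist system [7, 9], and the second identity in (6) is the diagonal case of its Christoffel–Darboux formula. Such systems were applied to SSMs for another purpose in [6]. Equation (5) is the substitution of [3] with the residual retained. We derive all of these directly, and have not found the inequalities (3) in earlier work.

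## 4 Consequences and Limitations

**Discretization.** In practice an SSM is computed through its discrete basis $\bar A^\ell\bar B$, $\ell=0,1,\dots$. For these, weak convergence becomes ordinary convergence.

**Corollary 3.** *Fix a step size $\Delta>0$ and indices $n,\ell$. Under either the zero-order hold or the bilinear rule, entry $(n,\ell)$ of the discrete basis of $(\tilde A,B/2)$ converges to that of $(A,B)$.*

**Rate for rough inputs.** The same inequalities recover the quantitative result of [10, Theorem 1].

**Corollary 4.** *Let $u\in L^2(\mathbb R)$ satisfy $\hat u(\omega)=O(|\omega|^{-q})$ as $|\omega|\to\infty$, for some $q>1/2$. Then there is a constant $c_u$ such that $\|\tilde x_n-x_n\|_{L^2}\le c_uB_n/N$ for all $0\le n<N$.*

**No pointwise or norm convergence.** The kernels always differ at $t=0$, where they equal $B$ and $B/2$. The failure extends to almost every time.

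**Proposition 5.** *For each $n$ and each bounded measurable $S\subset(0,\infty)$,*

$$
\liminf_{N\to\infty}\int_S|\tilde K_n-K_n|\,dt\ \ge\ \frac{B_n}{\pi}\int_Se^{-t/2}\,dt .
$$

*Hence $\tilde K_n$ does not converge to $K_n$ in $L^p$ on any interval, for any $1\le p\le\infty$. The set of $t$ with $\tilde K_n(t)\to K_n(t)$ has measure zero.*

The obstruction is an oscillation of frequency about $N^2/\pi$ whose amplitude does not shrink. Any fixed $L^2$ input averages it away.

## 5 Conclusion

The agreement between S4 and its diagonal approximation follows from two features of the HiPPO matrix. Its triangular form gives a one-term recurrence for the transfer function, and the skew-symmetry of $\tilde A+\frac12I$ gives the energy of the normal system. These suffice to prove convergence for every square-integrable input, without identifying the limit as a Legendre basis.

## References

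[1] A. Gu, T. Dao, S. Ermon, A. Rudra, C. Ré. HiPPO: Recurrent memory with optimal polynomial projections. *NeurIPS*, 2020.

[2] A. Gu, K. Goel, C. Ré. Efficiently modeling long sequences with structured state spaces. *ICLR*, 2022.

[3] A. Gu, A. Gupta, K. Goel, C. Ré. On the parameterization and initialization of diagonal state space models. *NeurIPS*, 2022. arXiv:2206.11893.

[4] A. Gu, I. Johnson, A. Timalsina, A. Rudra, C. Ré. How to train your HiPPO: State space models with generalized orthogonal basis projections. arXiv:2206.12037, 2022.

[5] A. Gupta. Diagonal state spaces are as effective as structured state spaces. arXiv:2203.14343, 2022.

[6] X. Liu et al. Diagonal state space models are rational dictionaries: Closed-form orthogonalization removes kernel-bank collapse. arXiv:2612.21828, 2026.

[7] F. Malmquist. Sur la détermination d'une classe de fonctions analytiques par leurs valeurs dans un ensemble donné de points. *Comptes Rendus du Sixième Congrès des Mathématiciens Scandinaves*, 1926.

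[8] J. T. H. Smith, A. Warrington, S. W. Linderman. Simplified state space layers for sequence modeling. *ICLR*, 2023.

[9] S. Takenaka. On the orthogonal functions and a new formula of interpolation. *Japanese Journal of Mathematics* 2, 1925.

[10] A. Yu, A. Nigmetov, D. Morozov, M. W. Mahoney, N. B. Erichson. Robustifying state-space models for long sequences via approximate diagonalization. arXiv:2310.01698, 2023.

## A Proof Details

### A.1 Proof of the Main Theorem

**Proof of Lemma 2.** Let $\Re s\ge0$. Put $r_n=1-\sum_{k<n}B_kG_k$ for $0\le n\le N$, and $r=r_N=1-B^\top G$.

Row $n$ of $(sI-A)G=B$ reads $(s+n+1)G_n=B_nr_n$. Since $r_{n+1}=r_n-B_nG_n$ and $B_n^2=2n+1$,

$$
G_n=\frac{B_nr_n}{s+n+1},\qquad r_{n+1}=\frac{s-n}{s+n+1}\,r_n,\qquad r_0=1. \tag{4}
$$

By the definition of $\tilde A$,

$$
(sI-\tilde A)G=B-\tfrac12B(1-r)=(1+r)B/2. \tag{5}
$$

Multiplying (5) by $(sI-\tilde A)^{-1}$ gives the first identity below. For the second, multiply (5) by $2G^*$ and take real parts, using $G^*B=1-\bar r$ and the skew-symmetry of $\tilde A+\frac12I$:

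$$
G=(1+r)\tilde G,\qquad (2\Re s+1)\|G\|^2=1-|r|^2. \tag{6}
$$

In particular $|r|<1$, because $G\neq0$.

Now let $s=i\omega$. Then $|s-n|=|s+n|$, so the moduli in (4) telescope to $|r|^2=\omega^2/(\omega^2+N^2)$. By (6), $\|G\|^2=N^2/(\omega^2+N^2)$, and so $|r|=|\omega|\,\|G\|/N$. Hence

$$
G-\tilde G=\frac r{1+r}\,G,\qquad\text{where}\quad \Big|\frac r{1+r}\Big|=\frac{|\omega|}N\,\|\tilde G\|.
$$

The first inequality in (3) follows because $\|G\|\,\|\tilde G\|=(1-|r|^2)/|1+r|\le1+|r|\le2$. The second follows because (4) gives $|r_n|\le1$, and hence $|\omega|\,|G_n|\le B_n$. ∎

**Proof of Theorem 1.** Part 3 is the first inequality in (3) together with Plancherel's theorem.

For part 2, let $E(\omega)=\tilde G_n(i\omega)-G_n(i\omega)$. By (2) and Plancherel's theorem,

$$
\|\tilde G(i\omega)\|\le\int\|\tilde K\|\,dt=N,\qquad \frac1{2\pi}\int\|\tilde G(i\omega)\|^2d\omega=\int\|\tilde K\|^2dt=\frac{N^2}4 .
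$$

So (3) gives

$$
|E(\omega)|\le\min\Big(\frac{2|\omega|}N,\,B_n\Big),\qquad \int|E|^2\,d\omega\le\frac\pi2B_n^2. \tag{7}
$$

By dominated convergence $E\hat u\to0$ in $L^2$, so $\tilde x_n\to x_n$ in $L^2$. For any $R>0$, Fourier inversion, (7) and Cauchy–Schwarz give

$$
2\pi\sup_t|\tilde x_n(t)-x_n(t)|\le\int|E\hat u|
\le\frac{2R}N\int_{|\omega|\le R}|\hat u|+B_n\Big(\frac\pi2\int_{|\omega|>R}|\hat u|^2\Big)^{1/2}.
$$

Letting $N\to\infty$ and then $R\to\infty$ proves uniform convergence.

Part 1 is part 2 at time $0$, for the input $u(t)=\varphi(-t)\mathbf 1_{t<0}$. ∎

### A.2 Proofs for Section 4

**Proof of Corollary 3.** For the zero-order hold, $\bar A^\ell\bar B=\int_{\ell\Delta}^{(\ell+1)\Delta}K(t)\,dt$.

For the bilinear rule, put $\lambda=2/\Delta$ and $Q=(\lambda I-A)^{-1}$. Then $\bar A=2\lambda Q-I$ and $\bar B=2QB$. So $\bar A^\ell\bar B$ is a linear combination, with coefficients depending only on $\ell$ and $\Delta$, of the vectors

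$$
Q^{j+1}B=\int_0^\infty \frac{t^j}{j!}e^{-\lambda t}K(t)\,dt,\qquad 0\le j\le\ell .
$$

In both cases $\bar A^\ell\bar B=\int K\varphi$ for a fixed $\varphi\in L^2(0,\infty)$. The same formula, with the same $\varphi$, holds for $(\tilde A,B/2)$ and $\tilde K$. Apply part 1 of Theorem 1. ∎

**Proof of Corollary 4.** Let $m\ge1$ be an integer. At $s=m$, either all factors of $r$ in (4) are positive or one is zero, so $r\ge0$. By (6), $\|\tilde G(m)\|^2\le1/(2m+1)$.

The input $e^{mt}\mathbf 1_{t<0}$ puts the normal system in the state $e^{mt}\tilde G(m)$ for $t\le0$, and $e^{t\tilde A}\tilde G(m)$ for $t\ge0$. Plancherel's theorem gives

$$
\frac1{2\pi}\int\frac{\|\tilde G(i\omega)\|^2}{m^2+\omega^2}\,d\omega=\Big(\frac1{2m}+1\Big)\|\tilde G(m)\|^2\le\frac1{2m}.
$$

Hence $\frac1{2\pi}\int_{|\omega|\le m}\|\tilde G(i\omega)\|^2d\omega\le m$.

Choose $M$ and an integer $R\ge1$ such that $|\hat u(\omega)|\le M|\omega|^{-q}$ for $|\omega|\ge R$. Use the first inequality in (3) on $|\omega|\le R$, and the second on each band $2^jR<|\omega|\le2^{j+1}R$. This gives

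$$
\|\tilde x_n-x_n\|_{L^2}^2\le\frac{4R^2}{N^2}\|u\|_{L^2}^2+\frac{2M^2B_n^2}{N^2}\sum_{j\ge0}(2^jR)^{1-2q}.
$$

The series converges since $q>1/2$, and the claim follows because $B_n\ge1$. ∎

**Proof of Proposition 5.** Fix an integer $m\ge1$. Put $s=m+iN^2/\pi$, $z=s+\frac12$ and $a_k=k+\frac12$. By (4),

$$
r=\prod_{k<N}\frac{1-a_k/z}{1+a_k/z}.
$$

Here $a_k/z=O(1/N)$, $\sum a_k=N^2/2$ and $\sum a_k^3=N^4/4+O(N^3)$. The expansion $\log\frac{1-w}{1+w}=-2w-\frac23w^3+O(w^5)$ yields

$$
r=\exp\Big(-\frac{N^2}z-\frac{N^4}{6z^3}+O(N^{-3})\Big)
=\exp\Big(i\pi-\frac{\pi^2(m+\mu)}{N^2}+O(N^{-3})\Big),
\qquad \mu=\frac12+\frac{i\pi}6 .
$$

Thus $N^2(1+r)\to\pi^2(m+\mu)$. For fixed $n$, (4) also gives $N^2G_n(s)\to\pi B_n/i$. By (6),

$$
\tilde G_n(s)-G_n(s)\longrightarrow\frac{B_n}{i\pi(m+\mu)}. \tag{8}
$$

Define

$$
f_N(t)=e^{-iN^2t/\pi}\big(\tilde K_n(t)-K_n(t)\big),\qquad f(t)=\frac{B_n}{i\pi}e^{-\mu t}.
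$$

Equation (8) says that $\int_0^\infty f_Ne^{-mt}dt\to\int_0^\infty fe^{-mt}dt$ for every integer $m\ge1$. These exponentials span a dense subspace of $L^2(0,\infty)$, by the Weierstrass theorem in the variable $e^{-t}$. The $f_N$ are bounded in $L^2$ by (7). Therefore $f_N\to f$ weakly, and

$$
\int_S|\tilde K_n-K_n|\,dt\ \ge\ \Big|\int_Sf_N(t)e^{i\pi t/6}dt\Big|\ \longrightarrow\ \frac{B_n}\pi\int_Se^{-t/2}dt .
$$

This rules out $L^1$ convergence on every bounded interval, and hence $L^p$ convergence on every interval.

Finally, suppose $\tilde K_n(t)\to K_n(t)$ on a set of positive measure. By Egorov's theorem the convergence is uniform on some bounded subset $S$ of positive measure, which contradicts the last display. ∎
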